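\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=\textup{(\alph*)},leftmargin=*}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\set}[1]{\underline{#1}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dhel}{d_{\mathrm{H}}}
\newcommand{\bc}{{\boldsymbol{\cdot}}}
\newcommand{\normf}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\normop}[1]{\|#1\|_{\mathrm{op}}}
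\newcommand{\og}{\overline{g}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\op}{\overline{p}}

\begin{document}
\title{On the approximate independence of the entries\\ of a random diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Read $q$ entries, in random order, from a random diagonal of an $n\times n$
matrix with arbitrary independent (for instance constant) entries. For
$q\le n-Cn^{3/4}$, we show that their total variation and Hellinger distances
from an independent sample are at most $Cq(\varphi+n^{-3/2})$, where
$\varphi^2$ is the mean square contingency of two entries and $C$ is an absolute
constant. The Hellinger distance is at least of order $\min\{1,q\varphi\}$. In
this range, asymptotic independence is therefore decided by pairs. For every
Latin square and $\sqrt n\ll q\le n-C\sqrt n$, the total variation distance is
asymptotic to $q/(2\sqrt{\pi}\,n^{3/2})$. We also obtain a Poisson approximation
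bound for random diagonal sums of Bernoulli vectors, with a constant that does
not depend on the dimension.
\end{abstract}

\section{Introduction and review of some known results}\label{s:intro}

Fix an integer $n\ge2$ and write $\set n=\{1,\dots,n\}$. Let
$X=(X_{j,r})_{j,r\in\set n}$ be a matrix of independent random elements of a
measurable space $\mathfrak X$, with distributions $P_{j,r}$. The entries may be
constants. Let $\pi_1,\pi_2$ be uniform random permutations of $\set n$ such that
$\pi_1,\pi_2,X$ are independent, and put
\[
Y_i=X_{\pi_1(i),\pi_2(i)}\quad(i\in\set n),\qquad
\mu=\frac1{n^2}\sum_{j,r\in\set n}P_{j,r}.
\]
Thus $(Y_1,\dots,Y_n)$ is the random diagonal $(X_{j,\pi(j)})_{j\in\set n}$,
where $\pi=\pi_2\circ\pi_1^{-1}$, read in random order. Each $Y_i$ has
distribution $\mu$. For $2\le q\le n$, we ask how close the distribution $F_q$ of
$(Y_1,\dots,Y_q)$ is to the product measure $\mu^q$.

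For probability measures $F\ll G$ with $L=\dd F/\dd G$, the total variation
distance, the Hellinger distance and the $\chi^2$-divergence are given by
\begin{gather*}
\dtv(F,G)=\frac12\int|L-1|\,\dd G,\qquad
\dhel(F,G)^2=\int(\sqrt L-1)^2\,\dd G,\\
\chi^2(F,G)=\int(L-1)^2\,\dd G.
\end{gather*}
They satisfy
\begin{equation}\label{e:dist}
\tfrac12\dhel^2\le\dtv\le\dhel\le\min\{2,\chi^2\}^{1/2}.
\end{equation}
Our main parameter is
\[
\varphi=\chi^2(F_2,\mu^2)^{1/2},
\]
so that $\varphi^2$ is Pearson's mean square contingency of $Y_1$ and $Y_2$.
The letters $c,C$ stand for positive absolute constants, not necessarily the same
at each occurrence. Numbered constants are fixed, and $C(s)$ depends on $s$ only.

Three special situations have been studied by different methods. In the first,
the $X_{j,r}$ are Bernoulli variables and one observes the diagonal sum
$S_n=\sum_{i=1}^nY_i$, with mean $\lambda>0$. Its Poisson approximation goes back
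to Chen \cite{Chen}. The Stein--Chen method gives
\begin{equation}\label{e:roos}
\dtv(P^{S_n},\Po(\lambda))\le
(1-\ee^{-\lambda})\Bigl(1-\frac{\Var S_n}{\lambda}+\frac{2\lambda}{n}\Bigr).
\end{equation}
This follows from Barbour, Holst and Janson \cite[Theorem 4.A]{BHJ} for constant
entries, and from the sharper Theorem 2.1 of Roos \cite{Roos24} in general.
Moreover, if $\lambda/n\to0$, then the distance tends to zero if and only if
$\Var S_n/\lambda\to1$; see \cite[Corollary 4.A.1]{BHJ} and
\cite[Corollary 2.1]{Roos24}. The variance depends on $F_2$ only. Hence, for this
one statistic, pairs of entries decide whether the approximation works, although
the summands need not be negatively or positively related. The present paper
starts from the question whether the same is true of the diagonal itself.

In the second situation, $P_{j,r}$ does not depend on $r$, and only one
permutation matters. For constant entries this is sampling without replacement,
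treated by Stam \cite{Stam} and by Diaconis and Freedman \cite{DF} in connection
with de Finetti's theorem. Related bounds for products are due to Bobkov
\cite{Bobkov} and Roos \cite{Roos15}. For random entries, Han and Niles-Weed
\cite{HNW} proved, among other results, that
\begin{equation}\label{e:hnw}
\chi^2(F_n,\mu^n)\le10\sum_{\ell=2}^n\mathsf C^{\ell},
\end{equation}
where $\mathsf C\ge\frac1n\sum_j\chi^2(P_{j,1},\mu)$ is the $\chi^2$-capacity of
the family of distributions. They also treat $q<n$. Liang and Han \cite{LH}
sharpened their bounds for large divergences, a regime not considered here.

In the third situation, $X$ is the addition table of an abelian group of order
$n$. Then $Y_i=\pi_1(i)+\pi_2(i)$, which is a standard cryptographic construction
of a random function from random permutations. For the groups $\mathbb Z_2^m$,
Dai, Hoang and Tessaro \cite{DHT} obtained a bound of order $(q/n)^{3/2}$.
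Eberhard \cite{Eberhard} proved, for abelian groups and $q<n$, that
\begin{equation}\label{e:eberhard}
\dtv(F_q,\mu^q)\le Cq\,n^{-3/2};
\end{equation}
see also Dinur \cite{Dinur}. These proofs of \eqref{e:eberhard} use the characters
of the group. For the related problem of counting transversals, Eberhard, Manners
and Mrazovi\'c \cite{EMM} replaced the group structure by a quasirandomness
assumption. We know of no earlier proof of \eqref{e:eberhard} for general Latin
squares.

We show that, without any assumption on the $P_{j,r}$,
\[
c\min\{1,q\varphi\}\le\dhel(F_q,\mu^q)\le Cq\,(\varphi+n^{-3/2})
\qquad\text{for }2\le q\le n-Cn^{3/4}.
\]
The upper bound can fail for $q=n$, but it holds for the whole diagonal in the
second situation and for sufficiently rare events. Section \ref{s:general}
states this result together with expansions of every order. In Section
\ref{s:appl}, we extend \eqref{e:eberhard} to all Latin squares for
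$q\le n-C\sqrt n$, with the exact leading term, and we give a multivariate
counterpart of \eqref{e:roos}. Sections \ref{s:proofs} and \ref{s:rest} contain
the proofs.

\section{Results for general matrices}\label{s:general}

We call $z=(j,r)\in\set n^2$ a cell. Choose densities $f_z=\dd P_z/\dd\mu\ge0$ with
$n^{-2}\sum_zf_z=1$ everywhere, and let
\[
g_z=f_z-1,\quad
\og_{j,\bc}=\frac1n\sum_{r=1}^ng_{j,r},\quad
\og_{\bc,r}=\frac1n\sum_{j=1}^ng_{j,r},\quad
\tg_{j,r}=g_{j,r}-\og_{j,\bc}-\og_{\bc,r}.
\]
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the
norm of any of the spaces $L^2(\mu^k)$, and $(h\otimes h')(y,y')=h(y)h'(y')$. The
effects of the rows, of the columns and of their interaction are described by
\[
A_1=\frac1n\sum_{j=1}^n\og_{j,\bc}\otimes\og_{j,\bc},\qquad
A_2=\frac1n\sum_{r=1}^n\og_{\bc,r}\otimes\og_{\bc,r},\qquad
B=\frac1{n^2}\sum_{z}\tg_z\otimes\tg_z.
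\]
Put
\[
\alpha=\|A_1+A_2\|,\quad \beta=\|B\|,\quad
\varepsilon=\alpha+\frac\beta n,\quad
\delta=\frac{q\varepsilon}{n},\quad
\rho=\frac1{n^2}\sum_z\dtv(P_z,\mu).
\]
A Latin square is a constant matrix in which every row and every column is a
permutation of $\set n$. We call $q\in\{2,\dots,n\}$ \emph{admissible} if at least
one of the following conditions holds:
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $q\le n-C_0n^{3/4}$;
\item $\rho\le c_0$;
\item $P_{j,r}$ does not depend on $r$;
\item $X$ is a Latin square and $q\le n-C_0\sqrt n$.
\end{enumerate}
Here $c_0\in(0,1)$ and $C_0$ are absolute constants, which are chosen in the proof
of Theorem \ref{t:exp}.

\begin{theorem}\label{t:main}
For all $q\in\{2,\dots,n\}$,
\begin{equation}\label{e:lower}
\dhel(F_q,\mu^q)\ge c\min\{1,q\varphi\}
\end{equation}
and
\begin{equation}\label{e:deltaphi}
\delta\le\tfrac52\,q\varphi+12\,q\,n^{-3/2}.
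\end{equation}
If $q$ is admissible, then
\begin{equation}\label{e:upper}
\dtv(F_q,\mu^q)\le\dhel(F_q,\mu^q)\le C\delta.
\end{equation}
\end{theorem}

Since $qn^{-3/2}\le n^{-1/2}$, the theorem and \eqref{e:dist} give the following
criterion.

\begin{corollary}\label{c:crit}
Let $n\to\infty$, where $\mathfrak X$, $X$ and the admissible number $q$ may
depend on $n$ in any way. Then
\[
\dtv(F_q,\mu^q)\to0\quad\text{if and only if}\quad q\varphi\to0.
\]
\end{corollary}

For approximations of higher order, let $T_0=1$ and
\[
T_k=\EE\bigotimes_{i=1}^kg_{\pi_1(i),\pi_2(i)}\in L^2(\mu^k)\qquad(k\in\set n).
\]
We shall see in Lemma \ref{l:basic} that $T_1=0$,
\begin{equation}\label{e:T2}
T_2=-\frac{A_1+A_2}{n-1}+\frac{B}{(n-1)^2}\qquad\text{and}\qquad\|T_2\|=\varphi.
\end{equation}
For $y\in\mathfrak X^q$ and $I\subseteq\set q$, write $y_I=(y_i)_{i\in I}$. Let
\[
L=\frac{\dd F_q}{\dd\mu^q},\qquad
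L_s(y)=\sum_{I\subseteq\set q:\,|I|\le s}T_{|I|}(y_I),\qquad
U(y)=\sum_{1\le i<i'\le q}T_2(y_i,y_{i'}).
\]
Then $L_s$ is the density of a finite signed measure, $L_1=1$ and $L_2=1+U$.

\begin{theorem}\label{t:exp}
Let $q$ be admissible and $\delta\le c_0$. Then, for every integer $s\ge1$,
\begin{equation}\label{e:exp}
\|L-L_s\|^2\le C(s)\,\delta^{s+1}.
\end{equation}
In particular,
\begin{gather}
0\le\chi^2(F_q,\mu^q)-\binom q2\varphi^2\le C\delta^3,\label{e:chi}\\
\Bigl|\dtv(F_q,\mu^q)-\frac12\int|U|\,\dd\mu^q\Bigr|\le C\delta^{3/2}.
\label{e:tvexp}
\end{gather}
\end{theorem}

\begin{remark}
Let $q$ be admissible.
\begin{enumerate}
\item The Hellinger distance has the exact order $\min\{1,q\varphi\}$ whenever
$\varphi\ge n^{-3/2}$. The same holds if $\alpha=0$ or $\beta=0$, because
\eqref{e:T2} then gives $\delta\le q\varphi$.

\item Suppose that the average of the $P_{j,r}$ over each row and each column is
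$\mu$. Then $\alpha=0$, and $\beta\le\sqrt n$ by Lemma \ref{l:overlap}. Hence
\eqref{e:eberhard} holds for every such matrix.

\item If $\mathfrak X$ has $d$ elements, then $\alpha,\beta\le\sqrt d$ by Lemma
\ref{l:overlap}. So the distance is at most $Cq\sqrt d/n$, which is the order known
from \cite{Stam} for sampling without replacement. Under the assumption in (b), it
is at most $Cq\sqrt d/n^2$.

\item Under (C), we have $\varepsilon=\|A_1\|$. This is the Hilbert--Schmidt norm
of a positive semidefinite kernel with trace $\frac1n\sum_j\chi^2(P_{j,1},\mu)$.
Thus \eqref{e:chi} can show that $\chi^2(F_n,\mu^n)$ is small even if the quantity
$\mathsf C$ in \eqref{e:hnw} is large.
\end{enumerate}
\end{remark}

\begin{example}
The following matrices show two limits to improvements of Theorem \ref{t:main}.
\begin{enumerate}
\item Some condition on $q$ is needed. For the addition table of $\mathbb Z_n$, the
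sum $Y_1+\dots+Y_n$ is constant. Hence $\dtv(F_n,\mu^n)\ge1-1/n$, whereas
$\delta\le n^{-1/2}$. We do not know whether \eqref{e:upper} holds for all matrices
and all $q\le n-1$.

\item The distance cannot be bounded by $Cq\varphi$ alone. Let $n\ge8$ be even,
let $a,b\in\{-1,1\}^n$ have sum zero, and let $X_{j,r}$ be Bernoulli with mean
$\frac12+\frac14a_j(b_r+t)$, where $t=(n-1)^{-1/2}$. The moments
$m_k=\EE\prod_{i\le k}a_{\pi_1(i)}$ vanish for odd $k$, while $m_2=-\frac1{n-1}$ and
$m_4=\frac3{(n-1)(n-3)}$. Up to nonzero factors, $T_2$ and $T_4$ equal
\[
t^2+m_2=0\qquad\text{and}\qquad
t^4+6t^2m_2+m_4=\frac{12-2n}{(n-1)^2(n-3)}\ne0.
\]
So $\varphi=0$, but $F_4\ne\mu^4$. We do not claim that the additional term
$qn^{-3/2}$ has the smallest possible order.
\end{enumerate}
\end{example}

\section{Results for Latin squares and diagonal sums}\label{s:appl}

In the range (D), the leading term of the distance is the same for all Latin
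squares.

\begin{theorem}\label{t:latin}
Let $X$ be a Latin square and $2\le q\le n-C_0\sqrt n$. Let $W$ be the number of
pairs with equal values among $q$ independent uniform elements of $\set n$. Then
\begin{equation}\label{e:latin}
\dtv(F_q,\mu^q)=\frac{\EE|W-\EE W|}{2n}\bigl(1+O(n^{-1/4})\bigr),
\end{equation}
where the implied constant is absolute. The first factor on the right-hand side
has the exact order $\min\{q^2n^{-2},qn^{-3/2}\}$. If in addition
$q/\sqrt n\to\infty$, then
\begin{equation}\label{e:latin2}
\dtv(F_q,\mu^q)\sim\frac{q}{2\sqrt\pi\,n^{3/2}}.
\end{equation}
\end{theorem}

We now return to diagonal sums. Let $\mathfrak X=\{0,e_1,\dots,e_d\}$, where the
$e_u$ are the standard unit vectors of $\mathbb R^d$. Let
$S_n=\sum_{j=1}^nX_{j,\pi(j)}$ have mean $(\lambda_1,\dots,\lambda_d)\in(0,\infty)^d$
and covariance matrix $\Sigma$. Put
\[
\lambda=\sum_{u=1}^d\lambda_u,\quad \op=\frac\lambda n,\quad
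\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\quad
\theta=\normf{\mathrm{Id}-\Lambda^{-1/2}\Sigma\Lambda^{-1/2}},
\]
where $\normf{\cdot}$ is the Frobenius norm. The convolution power $\mu^{*n}$ is
the multinomial distribution with the same mean as $S_n$.

\begin{corollary}\label{c:poisson}
If $\op\le c_0/2$, then
\begin{equation}\label{e:mult}
\dtv(P^{S_n},\mu^{*n})\le C\varepsilon.
\end{equation}
Without any condition on $\op$,
\begin{equation}\label{e:poisson}
\dtv\Bigl(P^{S_n},\bigotimes_{u=1}^d\Po(\lambda_u)\Bigr)
\le C\Bigl(\theta+\frac\lambda n\Bigr).
\end{equation}
If $\lambda\ge2$, the term $\lambda/n$ can be omitted. The constants do not depend
on $d$.
\end{corollary}

\begin{remark}
\begin{enumerate}
\item For $d=1$, we have $\theta=1-\Var S_n/\lambda$. If $\lambda\ge1$, then
\eqref{e:poisson} agrees with \eqref{e:roos} up to the constant.

\item For independent summands, that is, under (C), the matrix in the definition
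of $\theta$ is positive semidefinite. If all $\lambda_u\ge1$, the bound of Roos
\cite[Theorem 1.1]{Roos17} is $7.8$ times its trace. The Frobenius norm can be
smaller than the trace by the factor $\sqrt d$.
\end{enumerate}
\end{remark}

\begin{example}
Count how often each of $d$ given symbols occurs on a random diagonal of a Latin
square. Here $\lambda_u=\Sigma_{u,u}=1$ and $\Sigma_{u,v}=-1/(n-1)$ for $u\ne v$. By
\eqref{e:poisson}, the counts are within $Cd/n$ of independent $\Po(1)$ variables.
In particular, the numbers $|\{j:\pi(j)-j\equiv u\bmod n\}|$, $u\in\set d$, are
asymptotically independent if $d=o(n)$.
\end{example}

\section{Proofs of main results}\label{s:proofs}

We expand $L$ into orthogonal terms, as is done for one permutation in \cite{HNW}
and, by means of characters, in \cite{Eberhard,Dinur}. The terms of degree up to a
small multiple of $n$ are dominated by moments of multilinear forms in independent
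bounded variables (Proposition \ref{p:low}). For the other terms, a subexponential
bound for the whole diagonal is enough (Proposition \ref{p:entropy}), because
omitting entries damps these terms exponentially.

We write $\normop{\cdot}$ for the operator norm of a matrix, $|\cdot|$ for the
Euclidean norm, and $\|Z\|_k=(\EE|Z|^k)^{1/k}$ for a real random variable $Z$. We
shall use that $(n)_k:=n!/(n-k)!\ge(n/\ee)^k$ for $0\le k\le n$.

\begin{lemma}\label{l:basic}
We have $L(y)=\sum_{I\subseteq\set q}T_{|I|}(y_I)$, and the summands are orthogonal
in $L^2(\mu^q)$. Consequently,
\begin{equation}\label{e:parseval}
\|L-L_s\|^2=\sum_{k=s+1}^q\binom qk\|T_k\|^2.
\end{equation}
Further, $T_1=0$ and \eqref{e:T2} holds.
\end{lemma}

\begin{proof}
Conditioning on $\pi_1,\pi_2$ gives
$L(y)=\EE\prod_{i=1}^q(1+g_{\pi_1(i),\pi_2(i)}(y_i))$. We expand the product and use
exchangeability. Since $\int g_z\,\dd\mu=0$, the function $T_k$ has integral zero in
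each variable, which gives the orthogonality. From $\sum_zg_z=0$ we get $T_1=0$, and
the case $q=2$ then shows that $\varphi=\|T_2\|$.

Now insert $g_{j,r}=\og_{j,\bc}+\og_{\bc,r}+\tg_{j,r}$ into $T_2$. Each mixed term
involves exactly one value of one of the permutations, and it vanishes on averaging
over this value. For the other terms we use that
\[
\EE\,h_{\pi_1(1)}\otimes h'_{\pi_1(2)}
=-\frac1{n(n-1)}\sum_{j=1}^nh_j\otimes h'_j\qquad\text{if }\sum_{j=1}^nh_j=0.
\]
Applying this once for the rows, once for the columns and twice for the interaction
gives \eqref{e:T2}.
\end{proof}

Define two matrices, indexed by pairs of cells, by
\[
K(z,z')=\frac{\langle f_z,f_{z'}\rangle}{n^2}
=\frac{1+\langle g_z,g_{z'}\rangle}{n^2},\qquad
G(z,z')=\frac{|\langle\tg_z,\tg_{z'}\rangle|}{n^2}.
\]
The matrix $K$ is the overlap matrix, in the sense of \cite{HNW,LH}, of the $n^2$
distributions $P_z$. It is symmetric, positive semidefinite and doubly stochastic.
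In particular, its entries and its eigenvalues lie in $[0,1]$.

\begin{lemma}\label{l:overlap}
\begin{enumerate}
\item We have $\|A_1\|,\|A_2\|\le\alpha$. Both $\sum_j\|\og_{j,\bc}\|^2$ and
$\sum_r\|\og_{\bc,r}\|^2$ are at most $n^{3/2}\alpha$.
\item We have $\normf G=\beta$ and $\normop G\le16$.
\item We have $\alpha^2+\beta^2\le\|A_1+A_2+B\|^2\le\tr K\le n+n^{3/2}\alpha$. If
$\mathfrak X$ has $d$ elements, then also $\tr K\le d$.
\item Inequality \eqref{e:deltaphi} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\langle h\otimes h,h'\otimes h'\rangle=\langle h,h'\rangle^2$, the inner
products between $A_1$, $A_2$ and $B$ are nonnegative. This gives the first claim.
The second follows from
\[
\Bigl(\sum_j\|\og_{j,\bc}\|^2\Bigr)^2
\le n\sum_{j,j'}\langle\og_{j,\bc},\og_{j',\bc}\rangle^2=n^3\|A_1\|^2
\]
and its analogue for columns.

(b) We have $\beta^2=n^{-4}\sum_{z,z'}\langle\tg_z,\tg_{z'}\rangle^2=\normf G^2$. Let
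$J$ be the $n\times n$ matrix of ones and $\Pi=(\mathrm{Id}-J/n)^{\otimes2}$. The
entries of $G$ are the absolute values of those of $\Pi K\Pi$. The absolute row sums
of $\Pi$ are at most $4$. So the symmetric matrix $G$ has row sums at most $16$.

(c) Since $A_1+A_2+B=n^{-2}\sum_zg_z\otimes g_z$, we have
\[
\alpha^2+\beta^2\le\|A_1+A_2+B\|^2=\normf K^2-1\le\tr K.
\]
The entries of $K$ are nonnegative, so
\[
\tr K\le\sum_j\sum_{r,r'}K((j,r),(j,r'))
=\sum_j(1+\|\og_{j,\bc}\|^2)\le n+n^{3/2}\alpha.
\]
If $\mathfrak X$ has $d$ elements, the rank of $K$ is at most $d$.

(d) By (c), $\beta/n\le n^{-1/2}+n^{-1/4}\alpha^{1/2}\le2n^{-1/2}+\alpha/4$. By
\eqref{e:T2},
\[
\alpha\le n\varphi+2\beta/n\le n\varphi+4n^{-1/2}+\alpha/2.
\]
Hence $\alpha\le2n\varphi+8n^{-1/2}$ and
$\varepsilon\le\frac54\alpha+2n^{-1/2}\le\frac52n\varphi+12n^{-1/2}$.
\end{proof}

Let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates with
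$P(\xi_j=2)=\frac13$ and $P(\xi_j=-1)=\frac23$. Then
\begin{equation}\label{e:xi}
\EE\xi_j=0,\qquad
\EE\xi_j^\ell=\frac{2^\ell+2(-1)^\ell}{3}\ge1\quad\text{for }\ell\in\{0,2,3,\dots\}.
\end{equation}
By Rudelson and Vershynin \cite[Theorem 2.1]{RV}, for every real matrix $M\neq0$
with $n$ columns and every $t>0$, the probability that
$|M\xi|>\sqrt2\normf M+t$ is at most $2\exp(-ct^2/\normop M^2)$. Therefore, for
$k\ge1$,
\begin{equation}\label{e:rv}
\bigl\||M\xi|\bigr\|_k\le C\bigl(\normf M+\sqrt k\,\normop M\bigr).
\end{equation}
The right-hand side is at most $C\sqrt k\normf M$. If $\xi'$ is an independent copy
of $\xi$ and $M$ is square, two applications of this bound, the first conditionally
on $\xi'$, give
\begin{equation}\label{e:bilinear}
\|\xi^{\mathsf T}M\xi'\|_k\le Ck\normf M.
\end{equation}

The next lemma replaces a random permutation by the vector $\xi$.

\begin{lemma}\label{l:sampling}
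For every $I\subseteq\set n$, there is a real function $w_I$ on $\set n^I$ with
\begin{equation}\label{e:w}
|w_I(\mathbf j)|\le\Bigl(\frac{2\ee}{n}\Bigr)^{|I|}\,\EE\prod_{i\in I}\xi_{j_i}
\end{equation}
and the following property. If $h$ maps $\set n^I$ into a real vector space and sums
to zero in each of its variables, then
\[
\EE h\bigl((\pi_1(i))_{i\in I}\bigr)=\sum_{\mathbf j\in\set n^I}w_I(\mathbf j)h(\mathbf j).
\]
\end{lemma}

\begin{proof}
Put
\[
w_I(\mathbf j)=\frac1{(n)_{|I|}}\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,
\mathbf 1\{j_i,\ i\in I',\text{ are pairwise distinct}\}.
\]
The term $I'=I$ produces the required expectation. Any other term does not depend
on some variable, and so contributes zero when it is summed against $h$.

If some value $j_i$ occurs only once in $\mathbf j$, then the terms for $I'$ and
$I'\cup\{i\}$, where $i\notin I'$, cancel. In this case both sides of \eqref{e:w} are
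zero. Otherwise, the expectation in \eqref{e:w} is at least $1$ by \eqref{e:xi}, and
$|w_I(\mathbf j)|\le2^{|I|}/(n)_{|I|}\le(2\ee/n)^{|I|}$.
\end{proof}

\begin{proposition}\label{p:low}
For $2\le k\le n$, let
\[
\varepsilon_k=\alpha+\min\Bigl\{\frac{k\beta}{n},\ \frac\beta n+\sqrt{\frac kn}\Bigr\}.
\]
Then $\|T_k\|^2\le(Ck\varepsilon_k/n)^k$. Consequently, there is an absolute constant
$C_1\ge1$ such that
\begin{equation}\label{e:low}
\binom qk\|T_k\|^2\le\Bigl(C_1\frac qn\,\varepsilon_k\Bigr)^k\qquad(2\le k\le q).
\end{equation}
\end{proposition}

\begin{proof}
The decomposition $g_{j,r}=\og_{j,\bc}+\og_{\bc,r}+\tg_{j,r}$ writes $T_k$ as a sum of
$3^k$ terms, and it suffices to bound each of them. Such a term $T$ is given by a
partition $\set k=I_1\cup I_2\cup I_3$, possibly with empty parts. Its $i$th factor is
$\og_{\pi_1(i),\bc}$ for $i\in I_1$, $\og_{\bc,\pi_2(i)}$ for $i\in I_2$, and
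$\tg_{\pi_1(i),\pi_2(i)}$ for $i\in I_3$.

Apply Lemma \ref{l:sampling} to $\pi_1$ with $w=w_{I_1\cup I_3}$, and to $\pi_2$ with
$w'=w_{I_2\cup I_3}$. Taking the inner product of the resulting sum with itself, we
obtain
\begin{align*}
\|T\|^2={}&\sum_{\mathbf j,\mathbf r,\mathbf j',\mathbf r'}
w(\mathbf j)w'(\mathbf r)w(\mathbf j')w'(\mathbf r')\\
&\times\prod_{i\in I_1}\langle\og_{j_i,\bc},\og_{j_i',\bc}\rangle
\prod_{i\in I_2}\langle\og_{\bc,r_i},\og_{\bc,r_i'}\rangle
\prod_{i\in I_3}\langle\tg_{j_i,r_i},\tg_{j_i',r_i'}\rangle.
\end{align*}
Let $\eta,\xi',\eta'$ be independent copies of $\xi$. We take absolute values of all
factors and use \eqref{e:w} four times, with $\xi,\eta,\xi',\eta'$ in turn. Under the
expectation, the sum then factorizes over $i\in\set k$. With H\"older's inequality,
this gives
\begin{equation}\label{e:dom}
\|T\|^2\le(2\ee)^{4k}\,\EE\bigl(V_1^{|I_1|}V_2^{|I_2|}V_3^{|I_3|}\bigr)
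\le(2\ee)^{4k}\max_{\ell\in\set3}\|V_\ell\|_k^k,
\end{equation}
where
\begin{gather*}
V_1=\frac1{n^2}\sum_{j,j'}|\langle\og_{j,\bc},\og_{j',\bc}\rangle|\,\xi_j\xi'_{j'},
\qquad
V_2=\frac1{n^2}\sum_{r,r'}|\langle\og_{\bc,r},\og_{\bc,r'}\rangle|\,\eta_r\eta'_{r'},\\
V_3=\frac1{n^2}(\xi\otimes\eta)^{\mathsf T}G\,(\xi'\otimes\eta').
\end{gather*}
The coefficient matrices of $V_1$ and $V_2$ have Frobenius norms $\|A_1\|/n$ and
$\|A_2\|/n$. By \eqref{e:bilinear},
\[
\|V_1\|_k,\ \|V_2\|_k\le Ck\alpha/n.
\]
Applying \eqref{e:bilinear} conditionally on $(\xi',\eta')$ yields
\[
\|V_3\|_k\le\frac{Ck}{n^2}\|R\|_k,\qquad\text{where }R=|G(\xi'\otimes\eta')|.
\]

Given $\eta'$, we have $R=|M\xi'|$ for the linear map $Mx=G(x\otimes\eta')$. By Lemma
\ref{l:overlap}(b), $\normop M\le16|\eta'|\le32\sqrt n$. Further,
$\normf M=|M'\eta'|$, where $M'x=(G(e_j\otimes x))_{j\in\set n}$ and the $e_j$ are
the unit vectors of $\mathbb R^n$. The map $M'$ is not random, and it satisfies
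$\normf{M'}=\beta$ and $\normop{M'}\le16\sqrt n$. Two applications of \eqref{e:rv}
give
\[
\|R\|_k\le C(\beta+\sqrt{kn}).
\]
If in both applications we bound the operator norm by the Frobenius norm instead, we
get $\|R\|_k\le Ck\beta$. Thus $\|V_\ell\|_k\le Ck\varepsilon_k/n$ for all
$\ell\in\set3$, and \eqref{e:dom} proves the first assertion. The second follows from
$\binom qk\le(\ee q/k)^k$.
\end{proof}

The proof of the next proposition is a weighted form of the entropy method with a
random order of exposure. This method is due to Radhakrishnan \cite{Rad}. It was
developed for higher-dimensional permutations and for hypergraph matchings by Linial
and Luria \cite{LL} and Luria \cite{Luria}.

\begin{proposition}\label{p:entropy}
Let $\kappa=\max_{z,z'}K(z,z')$ and
$D=n^{1/2}+n^{3/4}\alpha^{1/2}+n^{2/3}\kappa^{1/3}$. There is an absolute constant
$C_2$ such that
\[
\sum_{k=0}^n\binom nk\|T_k\|^2=1+\chi^2(F_n,\mu^n)\le\ee^{C_2D}.
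\]
\end{proposition}

\begin{proof}
The equality follows from Lemma \ref{l:basic}. Regard a pair of cells
$e=(j,r,j',r')$ as an edge of the complete $4$-partite hypergraph with $n$ vertices in
each part. Then $m(e)=n^{-2}K((j,r),(j',r'))$ is a probability distribution on the
edges. With independent uniform permutations $\pi_1,\dots,\pi_4$, we have
\[
1+\chi^2(F_n,\mu^n)
=\EE\prod_{i=1}^n\langle f_{\pi_1(i),\pi_2(i)},f_{\pi_3(i),\pi_4(i)}\rangle
=\Bigl(\frac{n^n}{n!}\Bigr)^3Z\le\ee^{3n}Z.
\]
Here $Z=\sum_{\mathcal M}\prod_{e\in\mathcal M}nm(e)>0$, and the sum runs over the
$n!^3$ perfect matchings of the hypergraph.

Let $\mathcal M$ be a random perfect matching with probabilities
$Z^{-1}\prod_{e\in\mathcal M}nm(e)$, and let $e(j)$ be its edge with first coordinate
$j$. If $H$ denotes entropy, then
\[
\log Z=H(\mathcal M)+\sum_{j=1}^n\EE\log\bigl(nm(e(j))\bigr).
\]
Expose the edges $e(j)$ in some fixed order. Let $N_j$ be the sum of $nm(e)$ over the
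edges $e$ with first coordinate $j$ that are disjoint from all edges exposed before
$e(j)$. For a probability vector $(p_e)$ and weights $x_e$, Jensen's inequality gives
$\sum p_e\log(x_e/p_e)\le\log\sum x_e$, the sums being over the support of $(p_e)$.
Together with the chain rule for entropy, this shows that
\[
\log Z\le\sum_{j=1}^n\EE\log N_j.
\]

We average over the order. Take independent uniform variables $t_1,\dots,t_n$ on
$[0,1]$, independent of $\mathcal M$, and expose the $e(j)$ in decreasing order of
$t_j$. Let $\nu(e)\in\set4$ be the number of edges of $\mathcal M$ that meet $e$. Given
$\mathcal M$ and $t_j=t$, an edge $e$ with first coordinate $j$ is counted in $N_j$
with probability $t^{\nu(e)-1}$. We use the concavity of the logarithm, first for this
conditional expectation and then for the average over $j$, and get
\begin{equation}\label{e:logZ}
\log Z\le n\,\EE\int_0^1\log\Bigl(\sum_em(e)\,t^{\nu(e)-1}\Bigr)\dd t.
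\end{equation}

Fix $\mathcal M$. The edges with $\nu(e)=1$ are the $n$ edges of $\mathcal M$, and their
$m$-mass is at most $b_0:=\kappa/n$. If $\nu(e)\le3$, then two of the four vertices of
$e$ lie in the same edge of $\mathcal M$. There are six pairs of coordinates to
consider. For the pairs $(j,r)$ and $(j',r')$, the marginal of $m$ is uniform, so each
contributes the mass $1/n$. The marginal for $(j,j')$ is
$n^{-2}(1+\langle\og_{j,\bc},\og_{j',\bc}\rangle)$. By the Cauchy--Schwarz inequality
and Lemma \ref{l:overlap}(a), its sum over the graph of a bijection is at most
$1/n+\alpha/\sqrt n$. The same argument applies to $(j,r')$, $(r,j')$ and $(r,r')$.
Hence the edges with $\nu(e)\le3$ have mass at most $b:=6/n+4\alpha/\sqrt n$.

It follows that
\[
\sum_em(e)\,t^{\nu(e)-1}\le t^3+bt+b_0\le t^3(1+bt^{-2})(1+b_0t^{-3}).
\]
Now $\int_0^1\log t^3\,\dd t=-3$. For $\ell\in\{2,3\}$ and $a>0$, a change of scale
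gives $\int_0^\infty\log(1+at^{-\ell})\,\dd t\le Ca^{1/\ell}$. Thus \eqref{e:logZ}
yields $\log Z\le-3n+Cn(b^{1/2}+b_0^{1/3})\le-3n+C_2D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exp}]
Choose
\[
c_1=\frac1{16C_1^2},\qquad c_0=\frac{c_1}{8\ee^5},\qquad
C_0=\max\Bigl\{\frac{3(C_2+1)}{c_1},\frac1{c_0}\Bigr\}.
\]
Write $a_k=\binom qk\|T_k\|^2$ and $x_k=C_1q\varepsilon_k/n$ for $2\le k\le q$. By
\eqref{e:low},
\[
a_k\le x_k^k,\qquad x_k\le C_1\min\{k\delta,\ \delta+\sqrt{k/n}\}.
\]
If $k>s$ and $x_k\le\frac12$, then $a_k\le(C_1k\delta)^{s+1}2^{s+1-k}$. These indices
contribute at most $C(s)\delta^{s+1}$ to \eqref{e:parseval}.

The inequality $x_k\le\frac12$ holds for all $k\le c_1n$. It holds for all $k\le q$ if
$q\le c_1n$ or $\delta\le1/(2C_1n)$. It also holds for all $k\le q$ under (C), since
then $\beta=0$ and $x_k=C_1\delta$. We may therefore assume that $q>c_1n$, that
$\delta>1/(2C_1n)$, and that (A), (B) or (D) holds. It remains to show that
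\begin{equation}\label{e:tail}
\sum_{c_1n<k\le q}a_k\le C(s)\,n^{-s-1}.
\end{equation}

Assume (A) or (D). We have $\alpha\le n\delta/q\le c_0/c_1\le1$ and $\kappa\le1$, so
$D\le3n^{3/4}$. For a Latin square, $\alpha=0$ and $\kappa=1/n$, so $D\le2\sqrt n$. In
both cases, $c_1(n-q)\ge(C_2+1)D$. For $k>c_1n$,
\[
\binom qk\Big/\binom nk\le\Bigl(\frac qn\Bigr)^k\le\ee^{-c_1(n-q)}.
\]
By Proposition \ref{p:entropy}, the sum in \eqref{e:tail} is at most
$\ee^{-D}\le\ee^{-\sqrt n}$.

Assume (B), and let $\tau=n^{-2}\sum_z|g_z|$. Then $\tau\le2$ and
$\int\tau\,\dd\mu=2\rho$, so $\|\tau\|^2\le4\rho$. Further,
\[
|T_k(y)|\le\frac1{(n)_k^2}\prod_{i=1}^k\sum_z|g_z(y_i)|
\le\ee^{2k}\prod_{i=1}^k\tau(y_i).
\]
For $k>c_1n$, this gives $a_k\le(\ee/c_1)^k(4\ee^4c_0)^k=2^{-k}$. So the sum in
\eqref{e:tail} is at most $2^{1-c_1n}$.

This proves \eqref{e:exp}. For $s=2$, we obtain \eqref{e:chi} from Lemma
\ref{l:basic}, and \eqref{e:tvexp} from $\int|L-1-U|\,\dd\mu^q\le\|L-L_2\|$.
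\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Inequality \eqref{e:deltaphi} was shown in Lemma \ref{l:overlap}. If $\delta\le c_0$,
then \eqref{e:upper} follows from \eqref{e:dist} and \eqref{e:exp} with $s=1$. If
$\delta>c_0$, it follows from $\dhel\le\sqrt2$.

For the lower bound, we use $U$ as a test function. Let $v^2=\binom q2\varphi^2$ with
$v\ge0$, so that $v\ge q\varphi/2$. By Lemma \ref{l:basic},
\[
\int U\,\dd\mu^q=0,\qquad\int U\,\dd F_q=\int U^2\,\dd\mu^q=v^2.
\]
We claim that
\begin{equation}\label{e:second}
\int U^2\,\dd F_q\le Cv^2(1+\delta^2).
\end{equation}
The expansion of $U^2$ contains three kinds of terms.

There are $\binom q2$ terms in which the two pairs of indices coincide. Since
$F_2\le(\frac n{n-1})^2\mu^2$, each has expectation at most $4\varphi^2$.

There are at most $q^4$ terms with disjoint pairs. The function $T_2\otimes T_2$ has
integral zero in each variable. So each of these terms has expectation
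$\langle T_4,T_2\otimes T_2\rangle\le\|T_4\|\varphi^2\le C(\varepsilon/n)^2\varphi^2$,
by Proposition \ref{p:low}.

Finally, if $q\ge3$, there are at most $q^3$ terms with expectation
$\EE\,T_2(Y_1,Y_2)T_2(Y_1,Y_3)$. Write $z_i=(\pi_1(i),\pi_2(i))$, and condition on $z_1$
and on $Y_1=y$. Put $h=T_2(y,\cdot)$ and $u(z)=\int h\,\dd P_z$. Then $\sum_zu(z)=0$ and
$\sum_zu(z)^2\le n^2\|h\|^2$. The cells $z_2,z_3$ lie on a random diagonal of the
submatrix obtained by deleting the row and the column of $z_1$. Let $\overline u$ be
the mean of $u$ over this submatrix. Only $2n-1$ cells are deleted, so
\[
\overline u^2\le\frac{2n-1}{(n-1)^4}\sum_zu(z)^2.
\]
We apply the computation that proved \eqref{e:T2} to the real array $u-\overline u$ on
the submatrix, and drop the negative terms. The conditional expectation is then seen
to satisfy
\[
\EE\bigl(u(z_2)u(z_3)\mid z_1\bigr)
\le\overline u^2+\frac{\sum_zu(z)^2}{(n-1)^2(n-2)^2}\le\frac Cn\|h\|^2.
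\]
Integration over $y$ gives the bound $C\varphi^2/n$ for each such term. Adding the
three contributions proves \eqref{e:second}.

By \eqref{e:deltaphi}, $\delta\le C(1+v)$. The Cauchy--Schwarz inequality now gives
\[
v^2=\int U(\sqrt L-1)(\sqrt L+1)\,\dd\mu^q
\le\dhel(F_q,\mu^q)\Bigl(2\int U^2(L+1)\,\dd\mu^q\Bigr)^{1/2}.
\]
The last factor is at most $Cv(1+v)$. Hence $\dhel(F_q,\mu^q)\ge cv/(1+v)$, which
implies \eqref{e:lower}.
\end{proof}

\section{Remaining proofs}\label{s:rest}

\begin{proof}[Proof of Theorem \ref{t:latin}]
Here $\mu$ is uniform on $\set n$, $A_1=A_2=0$ and $B(y,y')=n\mathbf 1\{y=y'\}-1$. Hence
$\beta^2=n-1$ and $\delta\le qn^{-3/2}\le n^{-1/2}\le c_0$, where the last step uses
$\sqrt n>C_0\ge1/c_0$. Under $\mu^q$, we have $U=n(n-1)^{-2}(W-\EE W)$. By
\eqref{e:tvexp},
\begin{equation}\label{e:latin3}
\dtv(F_q,\mu^q)=\frac{n\,\EE|W-\EE W|}{2(n-1)^2}+O(q^{3/2}n^{-9/4}).
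\end{equation}

Let $\omega=\EE W=\binom q2/n$. The variable $W-\EE W$ is the sum of the centred
indicators $\mathbf 1\{y_i=y_{i'}\}-1/n$ over the edges $\{i,i'\}$ of the complete graph
on $\set q$. These summands are independent along any forest. Their absolute values
are at most $1$ and have mean at most $2/n$. In particular, $\Var W=\omega(1-1/n)$.

Each term in the expansion of the fourth central moment corresponds to a multigraph
with four edges, and it vanishes if some vertex has degree one. Using a spanning tree,
we see that the connected multigraphs with $\ell\le4$ vertices contribute
$O(q^\ell n^{1-\ell})=O(\omega)$. The only other multigraphs consist of two disjoint
double edges. Therefore
\begin{equation}\label{e:fourth}
\EE(W-\EE W)^4=3\binom q2\binom{q-2}2\frac{(n-1)^2}{n^4}+O(\omega)
\le C(\omega^2+\omega).
\end{equation}
H\"older's inequality, in the form $\EE|V|\ge(\EE V^2)^{3/2}(\EE V^4)^{-1/2}$, gives the
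lower bound in
\[
c\min\{\omega,\sqrt\omega\}\le\EE|W-\EE W|\le\min\{2\omega,\sqrt\omega\},
\]
and the upper bound is immediate. This proves the statement on the order. The ratio
of the remainder to the main term in \eqref{e:latin3} is thus at most
\[
C\max\{q^{-1/2}n^{-1/4},\ q^{1/2}n^{-3/4}\}\le Cn^{-1/4},
\]
which proves \eqref{e:latin}.

Let $q/\sqrt n\to\infty$. Then $\omega\to\infty$, and \eqref{e:fourth} shows that the
standardized fourth moment of $W$ tends to $3$. By de Jong \cite{deJong}, a sequence of
standardized degenerate $U$-statistics of order two, with sample sizes tending to
infinity and fourth moments tending to $3$, is asymptotically standard normal. By
uniform integrability, $\EE|W-\EE W|\sim\sqrt{2\omega/\pi}\sim q/\sqrt{\pi n}$. This
gives \eqref{e:latin2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:poisson}]
Let $p_z=P(X_z\ne0)$. Since $\dtv(P_z,\mu)\le p_z+\op$, we have $\rho\le2\op$. If
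$\op\le c_0/2$, then $q=n$ is admissible by (B). As $S_n=Y_1+\dots+Y_n$, inequality
\eqref{e:mult} follows from \eqref{e:upper}.

In the proof of \eqref{e:poisson}, we may assume that $\op\le c_0/2$. Given the sum of
the coordinates, $\mu^{*n}$ and $\bigotimes_u\Po(\lambda_u)$ have the same conditional
distribution. So their distance equals that between the binomial distribution with
parameters $n,\op$ and $\Po(\lambda)$, which is at most $\op$ by Barbour and Hall
\cite[Theorem 1]{BH}. It remains to show that $\varepsilon\le C(\theta+\op)$.

Let $\|h\|_+$ be the norm in $L^2(\mu^2)$ of the restriction of $h$ to
$\{e_1,\dots,e_d\}^2$. Then $\|1\|_+=\op$. If a function $h$ of one variable has
integral zero, the Cauchy--Schwarz inequality gives
$\int h^2\,\dd\mu\le(1-\op)^{-1}\int_{y\ne0}h^2\,\dd\mu$. Consequently,
\begin{equation}\label{e:restrict}
\|h\|\le2\|h\|_+\quad\text{if $h\in L^2(\mu^2)$ has integral zero in both variables.}
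\end{equation}
Put $H_1=1+A_1$, $H_2=1+A_2$ and $H_3=(1+A_1+A_2+B)/n$. Then
\[
H_1=\frac1{n^3}\sum_{j,r,r'}f_{j,r}\otimes f_{j,r'},\quad
H_2=\frac1{n^3}\sum_{j,j',r}f_{j,r}\otimes f_{j',r},\quad
H_3=\frac1{n^3}\sum_{j,r}f_{j,r}\otimes f_{j,r},
\]
so $0\le H_3\le\min\{H_1,H_2\}$ pointwise. With \eqref{e:T2}, it follows that
\[
0\le H_\ell\le H_1+H_2-H_3=2-\frac1n-\frac{(n-1)^2}{n}\,T_2\qquad(\ell\in\set3).
\]
From
$n(n-1)P(Y_1=e_u,Y_2=e_v)=\Sigma_{u,v}+\lambda_u\lambda_v-\lambda_u\mathbf 1\{u=v\}$, we
get
\[
(n-1)T_2(e_u,e_v)
=1-n\,\frac{\lambda_u\mathbf 1\{u=v\}-\Sigma_{u,v}}{\lambda_u\lambda_v}.
\]
Hence $(n-1)\|T_2\|_+\le\op+\theta$ and $\|H_\ell\|_+\le3\op+\theta$. By
\eqref{e:restrict} and Lemma \ref{l:overlap}(c),
\[
\varepsilon\le2\|H_1+H_2-2\|_++2\|H_3-1/n\|_+\le C(\theta+\op).
\]
This proves \eqref{e:poisson}.

Finally, let $S$ be the sum of the coordinates of $S_n$, and let $\op_{j,\bc}$ and
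$\op_{\bc,r}$ be the row and column means of $(p_z)$. The variance formula for
Bernoulli matrices (see \cite[Section 1]{Roos24}) gives
\[
\lambda-\Var S=\frac n{n-1}\Bigl(\sum_j\op_{j,\bc}^2+\sum_r\op_{\bc,r}^2
-\frac1{n^2}\sum_zp_z^2-\frac{\lambda^2}n\Bigr)\ge\frac{\lambda^2-\lambda}{n-1}.
\]
Evaluating the quadratic form of $\mathrm{Id}-\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$ at the
unit vector $(\sqrt{\lambda_u/\lambda})_{u\in\set d}$, we obtain
$\theta\ge1-\Var S/\lambda\ge(\lambda-1)/(n-1)$. For $\lambda\ge2$, this is at least
$\lambda/(2n)$.
\end{proof}

\end{document}
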